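# Bandit convex optimization is learnable exactly when the Helly number is finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit convex optimization when decisions must lie in a closed set $S\subseteq\mathbb R^d$, not necessarily convex, and satisfy an arbitrary known convex constraint. We determine for which sets $S$ learning is possible. If the Helly number of $S$ is finite, regret $O(\sqrt T\log T)$ is attainable against an adaptive adversary, uniformly over the constraint. If it is infinite, the minimax regret is $T$. The main tool is a discretization lemma that holds on every compact set of finite Helly number, with a grid whose size does not depend on the horizon.

## 1 Introduction

In bandit convex optimization (BCO), a learner picks a point in each round, an adversary picks a convex loss, and the learner sees only the loss of her own point. She wants to do nearly as well as the best fixed point in hindsight.

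Hazan and Li [19] gave the first algorithm with regret $\tilde O(\sqrt T)$ for this problem. It plays a finite-armed bandit on a grid, and a discretization lemma shows that a convex function cannot hide a deep valley between the grid points. Their algorithm and its successors use two assumptions: that the losses are convex, and that the decision set is convex. The second fails when decisions involve integer quantities, price ladders or disjunctions. We ask what it can be replaced by.

Fix a closed ground set $S\subseteq\mathbb R^d$, and let the decision set be $S\cap K$ for a compact convex set $K$. Ordinary BCO is the case $S=\mathbb R^d$. There is one evident obstacle to learning. If $S\cap K$ is the vertex set of a polytope, then every function on it extends to a convex function, and the learner faces an unstructured multi-armed bandit. We show that there is no other obstacle:

1. If $S$ has finite Helly number $h$, we give an algorithm with regret $C\sqrt T\log(T/\delta)$ with probability $1-\delta$, against an adaptive adversary. The constant $C$ depends only on $h$ and $d$. No Lipschitz assumption is made.
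2. If the Helly number is infinite, then $S$ contains arbitrarily large multi-armed bandits, and the minimax regret over the worst $K$ is exactly $T$. Thus there is no rate strictly between $\tilde\Theta(\sqrt T)$ and $T$.
3. In fixed dimension our constant is $2^{O(h\log h)}$. We show that $2^{\Omega(h)}$ is necessary, already in $\mathbb R^3$.

Helly's theorem says that $h(\mathbb R^d)=d+1$, which recovers the $\tilde O(\sqrt T)$ bound of [19]. The Helly number is also finite for lattices [11], for mixed-integer sets [21, 3], and for finite unions of such sets. The criterion can be delicate. By [1], the planar grid $\{2^i\}_{i\ge0}\times\{4^j\}_{j\ge 0}$ has finite Helly number and $\{2^i\}_{i\ge0}\times\{3^j\}_{j\ge0}$ does not. So the first grid has regret $\tilde\Theta(\sqrt T)$ and the second has regret $T$.

**What remains open?** Our algorithm is defined through a minimax problem, and we do not claim that it is efficient. For particular sets our constant can be far from optimal; for $S=\mathbb R^d$ a polynomial in $d$ is known. Finally, the dichotomy concerns the worst constraint $K$. It does not classify the rates of individual decision sets of infinite Helly number.

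### 1.1 Prior work

The first sublinear regret bounds for BCO are due to [22, 15]. Regret $\tilde O(\sqrt T)$ was shown to be possible in [7, 8], attained by an algorithm in [19], and attained in polynomial time in [9]. The dependence on the dimension was improved in [23, 16], and most recently to $d^{3/2}$ in [4, 20]. All of these works take the decision set to be convex.

Helly numbers are well established in offline optimization. Basu and Oertel [6] use them to construct centerpoints and to bound oracle complexity when separating hyperplanes are available. Minimization from exact comparisons at integer points is studied in [27]. Our Lemma 6.6, which relates Helly numbers to empty polytopes, is a variant of results of Hoffman [21] and of Conforti and Di Summa [10].

Two of our tools are borrowed. Macbeath regions and their relation to caps are classical [25, 12, 5], and the inequality in Lemma 4.1 is familiar from self-concordant barriers [26]. The passage from an exploration inequality to an algorithm is exploration by optimization [24], in the high-probability form of Foster, Rakhlin, Sekhari and Sridharan [17]. That work bounds adversarial regret by a variational quantity. Our contribution is the geometry that bounds this quantity by the Helly number.

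### 1.2 Paper structure

Section 2 contains definitions, and Section 3 explains why the natural approaches fail. Section 4 develops the geometry, which is used in Section 5 to prove the discretization lemma. Section 6 gives the algorithm and the main theorems. The remaining lemmas are proved in Section 7.

## 2 Preliminaries

Let $X\subseteq\mathbb R^d$ be nonempty and compact, and let $P=\operatorname{conv}X$. A *loss* is a continuous convex function on $P$ whose values on $X$ lie in $[0,1]$. In round $t$ the adversary chooses a loss $f_t$, possibly depending on the past. The learner, who knows $X$ and $T$, draws $x_t\in X$ and observes $f_t(x_t)$. Her regret is
$$\mathcal R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in X}\sum_{t=1}^T f_t(x).$$
For a closed set $S$, let $\mathcal R^*_T(S)$ be the supremum, over compact convex $K$ meeting $S$, of the minimax expected regret on $X=S\cap K$.

**Definition 2.1 (Helly number).** The Helly number $h(S)$ is the least positive integer $h$ with the following property. Whenever finitely many convex sets have no common point in $S$, some $h$ or fewer of them have no common point in $S$. If there is no such integer, $h(S)=\infty$.

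The definition gives $h(S\cup S')\le h(S)+h(S')$, and $h(S\cap K)\le h(S)$ for convex $K$.

**Definition 2.2 (Empty polytope).** A polytope is *empty* if its intersection with $S$ is exactly its vertex set. Let $k(S)$ be the supremum of the numbers of vertices of empty polytopes.

We write $\mathbb B$ for the unit ball. All constants in $O(\cdot)$ from here on are absolute. Besides the theorems of Helly, Carathéodory and Brunn–Minkowski, we use four standard facts.

- **(F1)** A convex body $L\subseteq\mathbb R^d$ with centroid $a$ satisfies $a-L\subseteq d(L-a)$.
- **(F2)** A compact convex set $M=-M$ contains a polytope $O=-O$ with at most $2d$ vertices such that $M\subseteq dO$. (Take $O=\operatorname{conv}\{\pm u_i\}$, where the $u_i\in M$ form a basis of $\operatorname{span}M$ of largest determinant.)
- **(F3)** Any $L$ hyperplanes cut $\mathbb R^d$ into at most $(L+1)^d$ open cells.
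- **(F4)** (Fan [13].) Let $\mathcal A$ be a compact convex set and $\mathcal C$ a convex set. If $U:\mathcal A\times\mathcal C\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal A}\sup_{\mathcal C}U=\sup_{\mathcal C}\min_{\mathcal A}U$.

## 3 The insufficiency of grids and centerpoints

To rule out a valley at a point $x$ without playing it, the learner needs a playable point between $x$ and points of known value. On a convex decision set, a fine grid in the current ellipsoid supplies such points. In a general set they may not exist.

The natural substitute is a centerpoint. For every finite subset of $X$ there is $z\in X$ such that each closed halfspace containing $z$ holds a $1/h$ fraction of the subset. A subgradient at $z$ would discard that fraction, but bandit feedback gives only the value at $z$. Theorem 6.3 shows that this gap cannot be bridged at a cost polynomial in $h$.

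We instead use the Helly number in two places.

1. Consider the points of $X$ where a convex function is nearly minimal. Their convex hull need not be playable, but they can be covered by $h$ symmetric regions with playable centers. A few values rule out valleys in each region.
2. We cut these regions away, split the rest into convex pieces, and recurse. Counting scales would bound the depth of this recursion by a multiple of $\log T$, and its size by a power of $T$, which is too much. We therefore use only cuts that keep the minimizers of sufficiently early ancestors. A deep branch then violates the Helly property, so the depth is bounded independently of $T$.

## 4 Geometry of sets with finite Helly number

### 4.1 Covering by Macbeath regions

For a compact convex set $Q$ and $z\in Q$, the Macbeath region, translated to the origin, is
$$M(z)=\{u:\ z+u\in Q,\ z-u\in Q\}.$$
For $a,b\in Q$ and $\lambda\in[0,1]$, convexity of $Q$ gives
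$$M(\lambda a+(1-\lambda)b)\supseteq\lambda M(a)+(1-\lambda)M(b).\tag{1}$$
Suppose $w=z+cu\in Q$ with $u\in M(z)$ and $c\ge0$. Then $z=\frac1{1+c}w+\frac c{1+c}(z-u)$ and $w=(1-c)z+c(z+u)$. Hence
$$M(w)\subseteq(1+c)M(z),\qquad\text{and}\qquad M(w)\supseteq(1-c)M(z)\ \text{ if }c\le1.\tag{2}$$

**Lemma 4.1 (Covering).** Let $E\subseteq Q$ be nonempty and compact with $h(E)\le h$. There are $z_1,\dots,z_h\in E$ such that the sets $z_i+(d+1)M(z_i)$ cover $E$.

*Proof.* Assume first that $E\subseteq\operatorname{int}Q$. For $z\in E$, let $L$ be the polar body of $Q-z$, let $a$ be its centroid, and put
$$H_z=\{x:\langle a,x-z\rangle>-1/(d+1)\}.$$
By (F1), for each $u\in L$ there is $u'\in L$ with $-u=du'-(d+1)a$. So for $x\in Q\cap H_z$,
$$\langle u,z-x\rangle=d\langle u',x-z\rangle-(d+1)\langle a,x-z\rangle\le d+1.$$
Thus $z-x\in(d+1)(Q-z)$. Also $x-z\in Q-z$, so $x\in z+(d+1)M(z)$.

The open sets $H_z$ cover $E$, so finitely many of them do. Their complements are convex and have no common point in $E$. Therefore $h$ of the sets $H_z$ cover $E$.

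In general, apply this to $Q+\xi\mathbb B$ and let $\xi\to0$ along a sequence on which all the $z_i$ converge. For each $x\in E$, some index $i$ satisfies $z_i\pm(x-z_i)/(d+1)\in Q+\xi\mathbb B$ infinitely often, and this passes to the limit. ∎

### 4.2 The blocking lemma

We say that a set $B$ *blocks $x$ from $Z$* if $B$ meets $\operatorname{conv}(Z\cup\{x\})$. The set $Z$ may be empty.

**Lemma 4.2 (Separation).** Let $B$ be a polytope with at most $2d$ vertices, and let $Z,F$ be finite sets. There are at most $(|Z|+4d^2)^d$ closed halfspaces, each containing $Z$ and disjoint from $B$, that together contain every $x\in F$ which $B$ does not block from $Z$.

*Proof.* Let $B'$ be the sum of $B$ and a small simplex with the origin in its interior. Then $B\subseteq\operatorname{int}B'$, and $B'$ has at most $4d^2$ vertices. Since $F$ is finite, we can ensure that $B'$ blocks the same points of $F$ as $B$.

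Consider the affine functions that are nonnegative on $B'$ and nonpositive on $Z$. They form a pointed cone in $\mathbb R^{d+1}$ defined by at most $|Z|+4d^2$ inequalities, so there are at most $(|Z|+4d^2)^d$ extreme rays. If $x\in F$ is not blocked, strict separation gives a member of the cone that is negative at $x$. Hence the generator $\rho$ of some extreme ray is negative at $x$. The halfspace $\{\rho\le0\}$ contains $x$ and $Z$. It misses $B$, because $\rho>0$ on $\operatorname{int}B'$. ∎

Call a continuous function $\phi:X\to\mathbb R$ a *height* if each sublevel set $\{\phi\le a\}$ is the intersection of $X$ with a convex set. For a closed convex set $R$ meeting $X$, the *layer* of $R$ is
$$E=\Big\{x\in X\cap R:\ \phi(x)\le\min_{X\cap R}\phi+1\Big\}.$$
Layers are compact and have Helly number at most $h(X)$.

**Lemma 4.3 (Blocking).** Let $h(X)\le h$, let $\phi$ be a height, and let $\tau\ge1$ be an integer. Suppose that each layer is given a cover by at most $m$ polytopes with at most $2d$ vertices each. Then for every finite $F\subseteq X$ there is a list of at most
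$$\exp\Big(O\big(h\tau d\log(2m)+h\tau d^2\log(2h\tau d)\big)\Big)$$
triples $(E,B,Z)$ with the following properties.

1. In each triple, $E$ is a layer and $B$ belongs to its cover. The set $Z\subseteq X$ has at most $h\tau$ points, and $\phi\le\min_E\phi-\tau$ on $Z$.
2. For every $x\in F$ there is a triple in which $B$ blocks $x$ from $Z$.

*Proof.* **Step 1: the tree.** We build a tree whose nodes are closed convex sets meeting $X$, with root $R_0=\mathbb R^d$. At each node we fix a minimizer of $\phi$ on its intersection with $X$.

Let $R_0,\dots,R_j$ be the path to a node, and let $z_0,\dots,z_j$ be the minimizers along it. Let $E_j$ be the layer of $R_j$, and put
$$Z_j=\{z_i:\ i\le j-\tau\}.$$
The node contributes the triples $(E_j,B,Z_j)$, for $B$ in the cover of $E_j$.

Apply Lemma 4.2 to $Z_j$, $F$ and each such $B$, and pool the resulting halfspaces. Let $x\in F\cap R_j$ be a point that none of these polytopes blocks from $Z_j$. Let $C(x)$ be the intersection of the pooled halfspaces that contain $x$. Then $C(x)$ contains $x$ and $Z_j$. It misses every $B$ in the cover, and so it misses $E_j$. The children of $R_j$ are the sets $R_j\cap C$, one for each distinct set $C=C(x)$.

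Along any path we therefore have $R_{j+1}=R_j\cap C_j$, where
$$Z_j\subseteq C_j\qquad\text{and}\qquad\phi(z_{j+1})>\phi(z_j)+1.\tag{3}$$
This gives the bound on $\phi$ in property 1.

**Step 2: the depth is less than $h\tau$.** Suppose that some path reaches depth $h\tau$. For $a=0,\dots,h-1$ put
$$D_a=C_{a\tau}\cap C_{a\tau+1}\cap\dots\cap C_{(a+1)\tau-1}.$$
Let $D_h$ be a convex set with $X\cap D_h=\{\phi\le\phi(z_{(h-1)\tau})\}$. The sets $D_0,\dots,D_h$ have no common point in $X$, because $\phi\ge\phi(z_{h\tau})>\phi(z_{(h-1)\tau})$ on $X\cap R_{h\tau}$.

However, for each $a\in\{0,\dots,h\}$ the point $z_{a\tau}$ lies in every $D_b$ with $b\ne a$:

- For $b<a$, this holds because $z_{a\tau}\in R_{a\tau}$.
- For $a<b<h$, it holds because $z_{a\tau}\in Z_j\subseteq C_j$ whenever $j\ge(a+1)\tau$.
- For $a<b=h$, it holds because $\phi(z_j)$ increases with $j$.

So any $h$ of these sets have a common point in $X$. This contradicts $h(X)\le h$.

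It follows that $|Z_j|\le h\tau$. Property 2 follows as well, since a point of $F$ that is not blocked at a node containing it belongs to a child of that node.

**Step 3: counting.** Each node pools at most $L=m(h\tau+4d^2)^d$ halfspaces. Enlarge them slightly, so that they contain the same points of $F$ and none of these lies on a boundary. By (F3), there are at most $(L+1)^d$ children. The list therefore has at most $m(L+1)^{dh\tau}$ triples. ∎

### 4.3 A small set of comparators

Bounded convex functions can vary arbitrarily fast near the boundary of $P$, so a Euclidean net of $X$ need not contain a near-minimizer. The blocking lemma provides a substitute.

**Lemma 4.4 (Net).** Let $h(X)\le h$ and $0<\varepsilon\le1/3$. There is $N\subseteq X$ with $\log|N|=O(hd^2\log(hd/\varepsilon))$ such that $N$ meets $(1-3\varepsilon)x+3\varepsilon P$ for every $x\in X$.

*Proof.* Fix a finite $F\subseteq X$ and $\xi>0$, and take Macbeath regions in $Q=P+\xi\mathbb B$. By (1) and the Brunn–Minkowski inequality, $v(z)=\operatorname{vol}(M(z))^{1/d}$ is concave on $Q$. It is positive and continuous on $X$. Thus $\phi=\log(1/v)/\log(1/\varepsilon)$ is a height. We use it with $\tau=1$.

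**Step 1: covering a layer.** Let $E$ be a layer and $r=\max_Ev$, so that $\varepsilon r\le v\le r$ on $E$. Put $c=\varepsilon/(6d)$, and take $z_1,\dots,z_h$ from Lemma 4.1.

If $z\in E$ lies in $z_i+(d+1)M(z_i)$, then (2) shows that $z+cM(z)\subseteq z_i+(d+2)M(z_i)$. The volume of $z+cM(z)$ is at least $(c\varepsilon)^d\operatorname{vol}M(z_i)$. So a family of disjoint sets $z+cM(z)$ with $z\in E$ has at most
$$m=h\big((d+2)/(c\varepsilon)\big)^d$$
members. Choose a maximal such family.

For each $x\in E$, the set $x+cM(x)$ meets some member $z+cM(z)$. Applying (2) at a common point gives $M(x)\subseteq\frac{1+c}{1-c}M(z)\subseteq2M(z)$, and so $x\in z+3cM(z)$. By (F2), there is a polytope $B_z$ with at most $2d$ vertices such that
$$z+3cM(z)\subseteq B_z\subseteq z+\tfrac\varepsilon2M(z).$$
These polytopes cover $E$.

**Step 2: blocking.** Apply Lemma 4.3, and let $N$ consist of the centers $z$ of the listed polytopes. It has the stated size. For $x\in F$, take a triple $(E,B_z,Z)$ and a point $w\in B_z\cap\operatorname{conv}(Z\cup\{x\})$. By (2),
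$$\tfrac12M(z)\subseteq M(w)\subseteq2M(z).$$
The first inclusion gives $z-w\in\varepsilon M(w)$, so $z\in(1-\varepsilon)w+\varepsilon Q$. The second gives $v(w)\le2r$.

If $Z$ is empty, then $w=x$. Otherwise write $w=(1-s)x+sy$ with $y\in\operatorname{conv}Z$. Since $v\ge r/\varepsilon$ on $Z$, concavity gives $v(w)\ge sr/\varepsilon$, and so $s\le2\varepsilon$. In both cases
$$z\in(1-3\varepsilon)x+3\varepsilon(P+\xi\mathbb B).\tag{4}$$

**Step 3: compactness.** Our bound $n$ on $|N|$ does not depend on $F$ or $\xi$. For each $x\in X$ and $\xi>0$, the tuples in $X^n$ with an entry satisfying (4) form a closed set. By Step 2, these sets have the finite intersection property, so some tuple lies in all of them. For each $x$, one of its entries satisfies (4) for arbitrarily small $\xi$, and hence for $\xi=0$. ∎

## 5 The discretization lemma

The next lemma says that a bounded number of playable points, each known to a fixed relative accuracy, rule out valleys on all of $X$. The grid depends on the function $g$, but its size and the required accuracy do not.

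**Lemma 5.1 (Discretization).** Let $h(X)\le h$, and let $g$ be a continuous convex function on $P$ that is positive on $X$. Put $\theta=\frac1{8(d^2+d+1)}$. There is a set $G\subseteq X$ of at most
$$n(h,d)=\exp\big(O(hd^4\log(2hd))\big)$$
points such that every convex function $f$ on $P$ with $|f-g|\le\theta g$ on $G$ is positive on $X$.

Some hypothesis on $X$ is needed. If $X$ is the vertex set of a polytope and $g\equiv1$, then $G$ must be all of $X$.

### 5.1 Proof intuition in one dimension

Take $X=[-1,1]$, $g(x)=\varepsilon+|x|$ with $0<\varepsilon<1$, and $G=\{0,\pm\varepsilon/2\}$. For $0\le x\le\varepsilon/2$, extrapolating the line through the values at $-\varepsilon/2$ and $0$ shows that $f(x)>0$. For $x>\varepsilon/2$, the point $\varepsilon/2$ blocks $x$ from the lower point $0$. Hence $f$ is increasing beyond $\varepsilon/2$, and again $f(x)>0$.

In general, Lemma 4.1 supplies the extrapolation and Lemma 4.3 supplies the blocking.

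### 5.2 Proof of Lemma 5.1

Put $t=d(d+1)$ and $\lambda=1/(t+1)=8\theta$. We use the height $\phi=\log g/\log(1+\theta)$ and the integer $\tau=1/\theta$. Note that $(1+\theta)^\tau\ge2$.

**Step 1: covering a layer.** Let $E$ be a layer, and apply Lemma 4.1 with $Q=\operatorname{conv}E$. For each of the $h$ resulting centers $z$, take $O_z\subseteq M(z)\subseteq dO_z$ as in (F2). The polytopes $B_z=z+tO_z$ cover $E$. By Carathéodory's theorem, there is a set $Y_z\subseteq E$ of at most $2d(d+1)$ points with $z+O_z\subseteq\operatorname{conv}Y_z$.

**Step 2: the grid.** Fix a finite $F\subseteq X$, and apply Lemma 4.3 with $m=h$. Let $G$ be the union of the sets $\{z\}\cup Y_z\cup Z$ over the listed triples $(E,B_z,Z)$. Its size is at most some $n=n(h,d)$ of the stated order.

For $x\in F$, take a triple and a point $w\in B_z\cap\operatorname{conv}(Z\cup\{x\})$. Write $w=z+tu$ with $u\in O_z$. Then
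$$z=\lambda w+(1-\lambda)(z-u),\qquad z-u\in\operatorname{conv}Y_z.$$
Let $r=\min_Eg$. We have $g\le r/2$ on $Z$, $g\le(1+\theta)r$ on $Y_z$, and $g(z)\ge r$. Moreover,
$$\lambda/2+(1-\lambda)(1+\theta)\le1-3\theta.$$
Expanding $w$ and $z-u$, we find a point $z\in G$ and a convex combination with
$$z=\alpha_0x+\sum_{y\in G}\alpha_y\,y,\qquad\sum_{y\in G}\alpha_y\,g(y)\le(1-3\theta)g(z).\tag{5}$$

**Step 3: compactness.** Regard $G$ as a tuple in $X^n$. Since $g$ is continuous, for each $x\in X$ the tuples for which (5) has a solution form a closed set. By Step 2, these sets have the finite intersection property. So a single $G$ satisfies (5) for every $x\in X$.

**Step 4: no valley.** Suppose that $|f-g|\le\theta g$ on $G$ and that $f(x)\le0$ for some $x\in X$. By (5) and convexity,
$$(1-\theta)g(z)\le f(z)\le\sum_{y\in G}\alpha_yf(y)\le(1+\theta)(1-3\theta)g(z).$$
This is impossible, because $g(z)>0$. ∎

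## 6 Algorithm and statement of results

### 6.1 Algorithm statement and parameter setting

Let $h(X)\le h$ and $T\ge2$. The algorithm uses the following objects.

1. The learning rate $\eta=T^{-1/2}$.
2. The net $N$ of Lemma 4.4, with $\varepsilon=1/(3T)$.
3. A finite set $\mathcal P$ of strictly positive probability vectors on $N$, including the uniform one. We require that for every probability vector $q$ there is $q'\in\mathcal P$ with $q\le(1+\eta^2)q'$. Such a set exists by compactness of the simplex.
4. The set of moves $\Omega=X\times\mathcal P\times\mathcal P$. For $p\in\mathcal P$, a move $\omega=(z,q_0,q_1)$, a loss $f$ and $x\in N$, define
$$V_p(\omega;f,x)=\eta\big(f(z)-f(x)\big)+(1-f(z))\sqrt{\frac{p(x)}{q_0(x)}}+f(z)\sqrt{\frac{p(x)}{q_1(x)}}.$$

**Algorithm 1.**

1. For each $p\in\mathcal P$, fix a probability measure $\Pi_p$ on $\Omega$ that minimizes $\sup_{f,x}\int V_p(\omega;f,x)\,d\Pi(\omega)$.
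2. Let $p_1$ be uniform.
3. For $t=1,\dots,T$:
   - Draw $(x_t,q_0,q_1)$ from $\Pi_{p_t}$, play $x_t$, and observe $f_t(x_t)$.
   - Draw a bit $b$ with mean $f_t(x_t)$, and set $p_{t+1}=q_b$.

### 6.2 Statement of main theorems

**Theorem 6.1 (Main).** Let $X\subseteq\mathbb R^d$ be nonempty and compact with $h(X)\le h$. For every adaptive adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal R_T\le C\sqrt T\log(T/\delta),\qquad C=\exp\big(O(hd^4\log(2hd))\big).$$

**Theorem 6.2 (Dichotomy).** Let $S\subseteq\mathbb R^d$ be closed, with at least two points. Exactly one of the following holds.

1. Both $h(S)$ and $k(S)$ are finite, and $c\sqrt T\le\mathcal R_T^*(S)\le C'\sqrt T\log T$ for all $T\ge2$. Here $c>0$ is absolute, and $C'$ depends only on $h(S)$ and $d$.
2. Both $h(S)$ and $k(S)$ are infinite, and $\mathcal R^*_T(S)=T$ for all $T$.

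**Theorem 6.3 (Dependence on $h$).** For every integer $D\ge1$ there is a compact $X\subseteq\mathbb R^3$ with $h(X)\le12D+4$ on which the minimax expected regret at horizon $T=8^D$ is at least $\frac16(9/8)^{D/2}\sqrt T$.

The proofs rest on four lemmas, which are proved in Section 7. With $n(h,d)$ and $\theta$ as in Lemma 5.1, put
$$A=n(h,d)/\theta^2,\qquad\Gamma=A(16+2\log_2T).$$

**Lemma 6.4 (Exploration).** For every loss $\bar f$ there is a finitely supported distribution $\pi$ on $X$ such that, for every loss $f$ and every $x\in X$,
$$\mathbb E_\pi\bar f-f(x)\le\Gamma\eta+\frac1{2\eta}\mathbb E_\pi(f-\bar f)^2.$$

**Lemma 6.5 (One round).** The measures $\Pi_p$ exist, and $\int V_p(\omega;f,x)\,d\Pi_p(\omega)\le1+(\Gamma+1)\eta^2$ for all $p\in\mathcal P$, all losses $f$ and all $x\in N$.

**Lemma 6.6 (Empty polytopes).** Every nonempty closed $S\subseteq\mathbb R^d$ satisfies $k(S)\le h(S)\le(d+1)k(S)$.

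**Lemma 6.7 (Hidden valleys).** For every integer $D\ge0$ there are a compact $X\subseteq\mathbb R^3$ with $k(X)\le3D+1$, a set $\Lambda\subseteq X$ of $3^D$ points, and losses $g$ and $(g_x)_{x\in\Lambda}$ such that:

1. $g\ge(2/5)^D$ on $X$, and $g=1$ on $\Lambda$.
2. $g_x(x)=0$, and $g_x=g$ on $X\setminus\{x\}$.

### 6.3 Proof of main theorems

*Proof of Theorem 6.1.* Let $\mathbb E_t$ denote expectation given the past and $f_t$. Fix $x\in N$, and put $r_t=\mathbb E_tf_t(x_t)-f_t(x)$. By Lemma 6.5,
$$\mathbb E_t\sqrt{p_t(x)/p_{t+1}(x)}\le1+(\Gamma+1)\eta^2-\eta r_t\le\exp\big((\Gamma+1)\eta^2-\eta r_t\big).$$
Therefore
$$\sqrt{p_1(x)/p_{t+1}(x)}\;\exp\Big(\eta\sum_{s\le t}r_s-(\Gamma+1)\eta^2t\Big)$$
is a nonnegative supermartingale starting at $1$. Its first factor is at least $|N|^{-1/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $x\in N$ satisfies
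$$\sum_{t=1}^T r_t\le\sqrt T\Big(\Gamma+1+\tfrac32\log|N|+\log\tfrac2\delta\Big).$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_t\big(f_t(x_t)-\mathbb E_tf_t(x_t)\big)\le\sqrt{2T\log(2/\delta)}.$$

Finally, losses are at most $1$ on $P$. So by Lemma 4.4, for each $x^*\in X$ there is $x\in N$ with $f(x)\le f(x^*)+1/T$ for every loss $f$. Replacing the comparator set $X$ by $N$ therefore costs at most $1$. The bounds on $\Gamma$ and $\log|N|$ complete the proof. ∎

*Proof of Theorem 6.2.* By Lemma 6.6, $h(S)$ and $k(S)$ are finite or infinite together.

If they are finite, the upper bound follows by integrating the tail bound of Theorem 6.1 for $X=S\cap K$. The lower bound is the standard one. Let $K$ be the segment between two points of $S$, parametrized by $u\in[0,1]$. In each round choose the loss $u$ or $1-u$ by a fair coin. The learner's expected loss is $T/2$, and that of the better endpoint is at most $T/2-c\sqrt T$.

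If they are infinite, let $K$ be an empty polytope with $k$ vertices. Choose a vertex uniformly at random, and give it value $0$ and the other vertices value $1$. The lower convex envelope of these values is a loss that agrees with them. Use this loss in every round. The learner ever plays the chosen vertex with probability at most $T/k$, so her expected regret is at least $T(1-T/k)$. Now let $k\to\infty$. ∎

*Proof of Theorem 6.3.* Take $X$ from Lemma 6.7. By Lemma 6.6, $h(X)\le12D+4$. Choose $x\in\Lambda$ uniformly, and use the loss $g_x$ in every round.

Fix the learner's randomness, and consider her plays when the loss is $g$. Stop this sequence when she has played $(3^D-1)/2$ distinct points of $\Lambda$, or at time $T$ if that comes first. The stopped sequence has total loss at least
$$\min\{(3^D-1)/2,\ (2/5)^D8^D\}\ge3^D/3.$$
With probability at least $1/2$ it avoids $x$. In that case she makes the same plays and suffers the same losses under $g_x$, while $x$ has loss zero. Her expected regret is at least $3^D/6=\frac16(9/8)^{D/2}\sqrt T$. ∎

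## 7 Analysis and proof of main lemmas

### 7.1 Proof of Lemma 6.4

Let $m=\min_X\bar f$. Let $J$ be the set of integers $j\ge1$ with $2^{-j}\ge8A\eta$, so that $|J|\le\frac12\log_2T$. For $j\in J$, let $G_j$ be the grid of Lemma 5.1 for $g_j=\bar f-m+2^{-j}$.

For each $j\in J$ and $z\in G_j$, add mass $4\eta/(\theta^2g_j(z))$ at $z$. (Weighting by inverse gaps goes back to Abe and Long [2].) The total mass is at most $4A\eta\sum_{j\in J}2^j\le1$. Put the remaining mass on a minimizer of $\bar f$ over $X$, and call the result $\pi$. Since $\bar f-m\le g_j$,
$$\mathbb E_\pi\bar f-m\le4A\eta|J|\le2A\eta\log_2T.$$

It remains to bound $\Delta=m-f(x)$, which is at most $1$. If $\Delta<16A\eta$, we are done. Otherwise there is $j\in J$ with $2^{-j}\le\Delta\le2^{1-j}$. The convex function $f-m+2^{-j}$ is nonpositive at $x$, and it differs from $g_j$ by $f-\bar f$. By Lemma 5.1, some $z\in G_j$ has $|f(z)-\bar f(z)|>\theta g_j(z)$. This point alone gives
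$$\frac1{2\eta}\mathbb E_\pi(f-\bar f)^2\ge2g_j(z)\ge2^{1-j}\ge\Delta.\qquad∎$$

### 7.2 Proof of Lemma 6.5

The argument follows [24, 17]. The probability measures on $\Omega$ form a weakly compact convex set, and $V_p$ is continuous in $\omega$. By (F4), it suffices to show the following: for every finitely supported distribution of the pair $(f,x)$, some move has $\mathbb EV_p\le1+(\Gamma+1)\eta^2$.

Let $\mu$ be the law of $x$, and put $f_x=\mathbb E[f\mid x]$ and $\bar f=\mathbb Ef$. These functions are losses. For $z\in X$ let
$$I(z)=\sum_x\mu(x)\big(f_x(z)-\bar f(z)\big)^2.$$
Fix $z$, let $b$ be a bit with conditional mean $f(z)$, and let $\mu_b$ be the law of $x$ given $b$. Put
$$\beta_x=\sqrt{f_x(z)\bar f(z)}+\sqrt{(1-f_x(z))(1-\bar f(z))}.$$
The standard inequality between Hellinger affinity and total variation reads $\beta_x^2\le1-(f_x(z)-\bar f(z))^2$. By Bayes' rule and the Cauchy–Schwarz inequality,
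$$\mathbb E\sqrt{\frac{p(x)}{\mu_b(x)}}=\sum_x\sqrt{p(x)\mu(x)}\,\beta_x\le\Big(\sum_x\mu(x)\beta_x^2\Big)^{1/2}\le1-\tfrac12I(z).$$
Choose $q_b\in\mathcal P$ with $\mu_b\le(1+\eta^2)q_b$, arbitrarily if the value $b$ has probability zero. The move $(z,q_0,q_1)$ then satisfies
$$\mathbb EV_p\le1+\eta^2+\eta\sum_x\mu(x)\Big(\bar f(z)-f_x(x)-\frac1{2\eta}\big(f_x(z)-\bar f(z)\big)^2\Big).$$
Average over $z$ drawn from the distribution of Lemma 6.4 for $\bar f$. The average of the right side is at most $1+(\Gamma+1)\eta^2$, so some $z$ meets this bound. ∎

### 7.3 Proof of Lemma 6.6

Let $V$ be the vertex set of an empty polytope. The sets $\operatorname{conv}(V\setminus\{v\})$, $v\in V$, have no common point in $S$, while every proper subfamily has one. Hence $k(S)\le h(S)$.

For the other inequality, assume $k=k(S)<\infty$. Let $C_1,\dots,C_m$, with $m\ge2$, be an inclusion-minimal family of convex sets with no common point in $S$. We must show that $m\le(d+1)k$.

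Pick $x_i\in S\cap\bigcap_{j\ne i}C_j$, and replace $C_i$ by $\operatorname{conv}\{x_j:j\ne i\}$. The family remains minimal, and $C=\bigcap_iC_i$ is now compact. If $C$ is empty, Helly's theorem gives $m\le d+1$. Otherwise put $\rho=\operatorname{dist}(C,S)/2>0$.

**Step 1: contact normals.** Call a convex body $L\supseteq C$ *admissible* if $\operatorname{dist}(L,S)\ge\rho$. One example is $C+\rho\mathbb B$. A unit vector $u$ is a *contact normal* of $L$ if $c+\rho u\in S$ for some $c\in L$.

Let $u_1,\dots,u_j$ be distinct contact normals, and choose a point $c_i+\rho u_i\in S$ for each. A convex combination of these points with at least two positive weights has the form $c+\rho u$, with $c\in L$ and $\|u\|<1$. So it is not in $S$. The points are therefore the distinct vertices of an empty polytope, and $j\le k$.

Choose an admissible $L$ with as many contact normals $u_1,\dots,u_j$ as possible. Let $\sigma$ be its support function, and put
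$$H=\{y:\ \langle u_i,y\rangle\le\sigma(u_i)\text{ for all }i\le j\}\supseteq L.$$

**Step 2: $H$ misses $S$.** Suppose not. Then some $a_1\in\operatorname{int}H$ has $\operatorname{dist}(a_1,S)<\rho$. Take $a_0\in\operatorname{int}L$, and for $t\in[0,1]$ put
$$a_t=(1-t)a_0+ta_1,\qquad L_t=\operatorname{conv}(L\cup\{a_t\}).$$
The function $\operatorname{dist}(L_t,S)$ is continuous and nonincreasing. Let $t^*<1$ be the last time at which it is at least $\rho$. At that time it equals $\rho$.

For $t$ slightly larger than $t^*$, take a closest pair $c_t\in L_t$, $s_t\in S$, and let $w_t$ be the unit vector from $c_t$ to $s_t$. The point $c_t$ maximizes $\langle w_t,\cdot\rangle$ over $L_t$. It is not in $L$, so it is a convex combination with positive weight on $a_t$. Hence $a_t$ is also a maximizer, and $\langle w_t,a_t\rangle\ge\sigma(w_t)$.

Let $t\downarrow t^*$ along a sequence on which $c_t$ and $s_t$ converge. We obtain a contact normal $w$ of $L_{t^*}$ with $\langle w,a_{t^*}\rangle\ge\sigma(w)$. Since $a_{t^*}\in\operatorname{int}H$, the vector $w$ differs from every $u_i$. But the $u_i$ are also contact normals of the admissible body $L_{t^*}$. This contradicts the choice of $L$.

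**Step 3: conclusion.** Each of the $j\le k$ halfspaces defining $H$ contains $C$. Apply Helly's theorem to its complement together with $C_1,\dots,C_m$. This shows that the halfspace contains the intersection of at most $d+1$ of the $C_i$. So some $(d+1)k$ or fewer of the $C_i$ have their intersection inside $H$, which misses $S$. By minimality, $m\le(d+1)k$. ∎

### 7.4 Proof of Lemma 6.7

Write points of $\mathbb R^3$ as $(u,w)\in\mathbb R^2\times\mathbb R$, and put $\kappa=2/5$. We use induction on $D$, with the additional requirement that
$$g=\max_{\ell\in\mathcal L}\ell,\qquad g_x=\max_{\ell\in\mathcal L_x\cup\{0\}}\ell.$$
Here $\mathcal L_x\subseteq\mathcal L$, and $\mathcal L$ is a finite family of affine functions that are strictly increasing in $w$.

For $D=0$, take $X=\Lambda=\{0\}$, $\mathcal L=\{1+w\}$ and $\mathcal L_0=\emptyset$. Given the objects for $D$, we construct those for $D+1$ from three copies of $X$ and three walls.

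**Step 1: the walls.** Let $c_1,c_2,c_3\in\mathbb R^2$ be unit vectors that form an equilateral triangle, and let $b_1,b_2,b_3$ be its barycentric coordinates. Put
$$\ell_i(u,w)=\kappa^D\big(b_i(u)+w-0.05\big),\qquad e_i(u,w)=w+\langle c_i,u-c_i\rangle.$$
For each pair $i\ne j$, let $W_{ij}$ be a closed disc in the plane $\{b_i=b_j\}$, centered at $((c_i+c_j)/2,0)$. Take the discs small enough that on $W_{ij}$:

- $\kappa^{D+1}\le\ell_i=\ell_j\le\kappa^D$, and the third of the functions $\ell_1,\ell_2,\ell_3$ is negative.
- Each of $e_1,e_2,e_3$ is at most $-1/2$.

This is possible because all these inequalities are strict at the center.

**Step 2: the copies.** For $\xi>0$ define the affine bijections
$$\Phi_i(u,w)=\big((u-c_i)/\xi,\ e_i(u,w)/\xi^2\big),$$
and put $X_i=\Phi_i^{-1}(X)$. As $\xi\to0$, the set $X_i$ shrinks to $(c_i,0)$. For small $\xi$ and all $i\ne j$, we therefore have:

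- **(a)** On $X_i$, $\ell_i\le\kappa^D$ and $\ell_j<0$.
- **(b)** Every open segment from a point of $X_i$ to a point of $X_j$ meets $W_{ij}$.
- **(c)** For $\ell\in\mathcal L$, the function $\ell\circ\Phi_i$ is negative on $X_j$ and on all three walls.

For (c), note that $e_i\le-1/2$ on these sets. The last coordinate of $\Phi_i$ is then at most $-1/(2\xi^2)$, while the other coordinates are $O(1/\xi)$.

Let $X'$ be the union of the copies and the walls, and let $\Lambda'=\bigcup_i\Phi_i^{-1}(\Lambda)$. Let $\mathcal L'$ consist of $\ell_1,\ell_2,\ell_3$ and all the functions $\ell\circ\Phi_i$ with $\ell\in\mathcal L$. All of these are strictly increasing in $w$. For $x'=\Phi_i^{-1}(x)\in\Lambda'$, obtain $\mathcal L'_{x'}$ from $\mathcal L'$ by deleting $\ell_i$ and the functions $\ell\circ\Phi_i$ with $\ell\notin\mathcal L_x$.

**Step 3: the losses.** By (a) and (c), $g'=g\circ\Phi_i$ on $X_i$, and $g'=\ell_i=\ell_j$ on $W_{ij}$. This gives property 1 and the bound $g'\le1$ on $X'$.

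Now let $x'=\Phi_i^{-1}(x)\in\Lambda'$. On $X_i$ we have $g'_{x'}=g_x\circ\Phi_i$, and on the other copies $g'_{x'}=g'$. On each wall, the maximum defining $g'$ is attained by two of $\ell_1,\ell_2,\ell_3$, and only one of these three functions was deleted. So $g'_{x'}=g'$ on the walls as well. This gives property 2.

**Step 4: empty polytopes.** By (b), an empty polytope of $X'$ has vertices in at most one copy. These vertices span an empty polytope of that copy. Each wall is convex, so it contains at most one vertex. Hence $k(X')\le k(X)+3$. ∎

## References

[1] G. Ambrus, M. Balko, N. Frankl, A. Jung and M. Naszódi. On Helly numbers of exponential lattices. *SoCG*, 2023.

[2] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[3] G. Averkov and R. Weismantel. Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 2012.

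[4] A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[5] I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

[6] A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optimization*, 2017.

[7] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[8] S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. *COLT*, 2016.

[9] S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.

[10] M. Conforti and M. Di Summa. Maximal $S$-free convex sets and the Helly number. *SIAM J. Discrete Mathematics*, 2016.

[11] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geometry*, 1973.

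[12] G. Ewald, D. Larman and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.

[13] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci.*, 1953.

[15] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[16] H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

[17] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[19] E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

[20] L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

[21] A. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 1979.

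[22] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

[23] T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2020.

[24] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021. See also T. Lattimore and C. Szepesvári, Exploration by optimisation in partial monitoring, *COLT*, 2020.

[25] A. M. Macbeath. A theorem on non-homogeneous lattices. *Annals of Mathematics*, 1952.

[26] Y. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[27] S. Veselov, D. Gribanov, N. Zolotykh and A. Chirkov. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. arXiv:2011.00598, 2020.
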